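# The Smallest Complex Behind a Robust Classifier: Separating Convex Classes with a Union of Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan, Lewis and Dimakis compute the exact robustness of a classifier whose decision regions form a polyhedral complex, at a cost polynomial in the size of the complex. We determine how small that complex can be when the classifier may be chosen freely. Consider $k$ convex classes in the Euclidean unit ball, any two of them separated with margin $\gamma$. We construct $\lfloor 1/\gamma\rfloor$ such classes for which every correct classifier needs $\exp(\Omega(1/\gamma))$ cells. Every correct piecewise linear network, of any width and depth, has that many linear regions meeting the ball. Conversely, a polyhedral complex with $\exp(O(\gamma^{-1}\log^2k))$ cells always exists, in every dimension. This improves the exponent $\gamma^{-2}$ given by classical margin arguments. Finally, if the polytopes may overlap and need only cover the ball, we show that the optimal exponent drops to $\gamma^{-2/3}$. For the $\ell_p$ norm with $2\le p\le\infty$ it is $\gamma^{-2p/(p+4)}$, up to powers of $\log k$.

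## 1 Introduction

We study the number of convex cells a classifier needs in order to tell convex classes apart. Let $K_1,K_2,\dots$ be compact convex subsets of the Euclidean unit ball of $\mathbb R^n$, at pairwise distance at least $2\gamma$. Call a set *pure* if it meets at most one of them. The quantity of interest is

$$
N(k,\gamma):=\sup\ \min\big\{|\mathscr P| \;:\; \mathscr P \text{ is a polyhedral complex of pure polytopes with union } [-1,1]^n\big\}, \tag{1}
$$

where the supremum is over all dimensions and all such families of at most $k$ classes.

This quantity limits the geometric approach to verification of Jordan, Lewis and Dimakis [1]. They show that the boundary of a polyhedral complex can be computed in time polynomial in its description, and that the decision regions of ReLU networks are such complexes [1, Theorems 3.1 and 4.2]. Their algorithm, GeoCert, explores the complex one cell at a time. On the regularized networks in their experiments, balls around the inputs meet few cells [1, Appendix G]. One may therefore hope that well-behaved data always admit a classifier with a small complex.

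Convex classes with a margin are a favorable test, since a single hyperplane separates any two of them. We show that the complex can nevertheless be forced to have size exponential in $1/\gamma$. The bound depends only on the data, so no change of architecture, training method or convex decomposition avoids it. We also show that this rate is the right one.

We prove three results.

- We show that $\log N(k,\gamma)$ equals $\min(k,1/\gamma)$ up to a factor $O(\log^2k)$. The lower bound holds for arbitrary covers of the cube by convex sets.
- We show that the lower bound applies to the linear regions of any piecewise linear network, even if only regions meeting the unit ball are counted.
- We find the optimal exponent for covering just the unit ball by overlapping pure sets, for all $\ell_p$ norms with $p\ge2$. For $p=2$ it is strictly smaller than any network can achieve.

## 2 Related Work

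**Convex Decompositions:** The closest earlier lower bound is [1, Theorem B.1], which exhibits $k$ overlapping slabs whose union has $\Omega(k^{n-1})$ boundary components. Chazelle [2] proved a quadratic lower bound for convex partitions of a polyhedron in $\mathbb R^3$ by showing that each convex piece captures little volume. Our lower bounds follow that strategy with other measures. Related work covers binary space partitions [3], arrangements of polyhedra [4], and complements of unions of convex sets [5]. Those results concern a prescribed set and involve no margin. In (1), the decision boundary may be placed anywhere between the classes.

**Margin Bounds:** The perceptron argument [6] and the covering bounds of Zhang [7] approximate all $\binom k2$ separating functions at once. They give a pure cover of the Euclidean ball of size $\exp(O(\gamma^{-2}\log(k/\gamma)))$. Sampling an optimal strategy of a zero-sum game, as in Althöfer [8] and Lipton and Young [9], gives the same power of $\gamma$ in every norm. Nearest-neighbor classifiers built on nets are exponential in the dimension [10]. We know of no earlier dimension-free bound with an exponent below $\gamma^{-2}$, and of no matching lower bound.

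**Linear Regions:** Training methods that enlarge linear regions or stabilize ReLUs are developed in [11, 12]. Our lower bound limits what any such method can achieve. The nested structure of linear regions, which we use in Section 4, was applied to verification in [13].

**Borrowed Techniques:** Our potential function contains a perceptron term [6], and we cancel its first-order change in the manner of Blackwell [14]. We also remove directions of large operator norm and charge them to a Frobenius norm, a device used for matrix games by Karmarkar, O'Carroll and Sidford [15]. Section 5 combines Maurey's sampling argument [16] with strategy sampling [8, 9].

## 3 The Smallest Pure Complex

**Notations and Assumptions.** We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit $\ell_p$ ball. Except in Section 5 and Appendix D, $p=2$. We assume $k\ge2$ and $0<\gamma\le1$.

As in [1], a finite collection of full-dimensional polytopes is a *polyhedral complex* if any two members that meet do so in a common face.

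**Definition 1.** A *family with margin $\gamma$* consists of nonempty compact convex sets $K_1,\dots,K_k\subseteq B$, called classes, at pairwise $\ell_p$ distance at least $2\gamma$.

For such a family, the separation theorem gives affine functions $h_{ij}$, with gradients of dual norm at most 1, such that

$$
h_{ij}=-h_{ji},\qquad h_{ii}=0,\qquad h_{ij}\ge\gamma\ \text{ on }K_i\quad(j\ne i). \tag{2}
$$

**A Hard Family:** Let $n=\binom k2$. View a point of $\mathbb R^n$ as a round-robin tournament, with one score $x_{ij}=-x_{ji}$ for each pair of players. The *tournament classes* are

$$
K_i=T_i\cap B,\qquad T_i=\{x: x_{ij}\ge\gamma\text{ for all }j\ne i\}. \tag{3}
$$

They have margin $\gamma$ in every $\ell_p$ norm, provided they are nonempty.

**Theorem 3.1.** *Let $64\le k\le1/\gamma$, and let $X$ be a centered Gaussian vector with covariance $(1600/k)I$. Every convex set $C$ that is pure for the tournament classes satisfies $\Pr[X\in C]\le e^{-k/12800}$. Hence, for sufficiently large $k$, every cover of $[-1,1]^n$ by pure convex sets has at least $\frac12e^{k/12800}$ members.*

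The vector $X$ has norm of order $\sqrt k$, so it typically lies far outside the ball containing the data. Convexity carries the constraints imposed by the data out to that distance. The proof is in Appendix A.

**A Matching Construction:** Up to logarithmic factors in the exponent, no family is harder.

**Theorem 3.2.** *For every family of $k$ classes with margin $\gamma$, the cube is the union of a polyhedral complex with at most*

$$
\min\{2^{k-1},\ \exp(O(\gamma^{-1}\log^2k))\}
$$

*cells, all pure. The cells are the regions of linearity of a single maximum of affine functions.*

We first build the cells recursively and then make them meet face to face.

**Definition 2.** A *max tree* is a finite rooted tree with an affine function on each edge. The cell of the root is $\mathbb R^n$. The cell of a child is the part of its parent's cell on which the function on its edge is at least as large as those on all sibling edges.

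The leaf cells are closed polyhedra that cover $\mathbb R^n$. A hyperplane cut is a node with two children.

At each node, our construction keeps an affine function $u_j$ for each remaining class, with $u_j\ge1$ on the part of that class inside the cell. A potential measures the size of these functions and singles out a point $c$. If the functions vary quickly in some direction, we slice the cell in that direction. Otherwise, if some class is farther than about $\sqrt\gamma$ from $c$, we cut between the two. In the remaining case all classes crowd around $c$, and we use the skew-symmetry in (2) to shrink the functions. Each step either removes a class or lowers the potential by $\Omega(\gamma)$, whereas a perceptron step gains only $\gamma^2$. Appendix B gives the details.

The resulting classifier can be made robust. Apply Theorem 3.2 to the $\gamma/2$-neighborhoods of the classes, after rescaling by $1/2$, and label each cell by the neighborhood it meets, if any. The construction partitions all of $\mathbb R^n$, so it can be scaled back. Every point of every class then has robustness at least $\gamma/2$, and [1, Theorem 3.1] applies to each decision region.

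## 4 Piecewise Linear Neural Networks

We allow any feed-forward network built from affine maps and maxima, which includes ReLU and max pooling. Choose one input of each maximum, and consider the set of points at which all chosen inputs attain their maxima. The distinct full-dimensional sets of this form are the *linear regions*. For ReLU networks these are the polytopes $\mathcal P_A$ of [1]. A network with logits $f_1,\dots,f_k$ is *correct* if $f_i>f_j$ on $K_i$ for all $j\ne i$.

The tournament classes have a correct network with one hidden layer, namely $f_i(x)=-\sum_{j\ne i}\max(0,-x_{ij})$. They have none with few linear regions.

**Theorem 4.1.** *Let $64\le k\le1/\gamma$. Every correct network for the tournament classes has at least $e^{k/12800}/k$ linear regions that meet the interior of $B$.*

Theorem 3.1 alone would allow the many regions to lie far from the data. In Appendix C we exclude this by extending the regions that meet $B$ to a pure cover of the whole space.

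## 5 Savings from Overlap

Suppose that only $B$ has to be covered, and that the pieces may overlap. A pure piece still certifies that at most one class occurs in it. Put

$$
\theta(p)=\frac{2p}{p+4},\qquad\text{so that}\quad\theta(2)=\tfrac23,\quad\theta(\infty)=2.
$$

**Theorem 5.1.** *Fix $2\le p\le\infty$.*

*(i) For every family of $k$ classes with $\ell_p$ margin $\gamma$, the ball $B$ is covered by $\exp(O_p(\gamma^{-\theta(p)}\log^3k))$ pure polyhedra.*

*(ii) For the tournament classes with $k=\lfloor(2\gamma)^{-\theta(p)}\rfloor\ge2$, every cover of $B$ by pure convex sets has at least $(32/29)^{(k-1)/2}$ members.*

For (i), we let the classes play a symmetric game with payoffs $h_{ij}(x)$ and describe the piece containing $x$ by a sample from an optimal strategy. A plain sample of size $t$ has error about $t^{-1/2}$. We enlarge the game so that each player also reweights the payoffs. In the Euclidean case this lets us reduce the error to about $t^{-3/2}$. See Appendix D.

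Taking $k=\lfloor1/\gamma\rfloor$ in Theorems 4.1 and 5.1(i) separates networks from general unions of polytopes.

**Corollary 5.2.** *There are families with margin $\gamma$ for which $\exp(O(\gamma^{-2/3}\log^3(1/\gamma)))$ pure polytopes cover the Euclidean unit ball, while every correct network has $\exp(\Omega(1/\gamma))$ linear regions meeting it.*

## 6 Conclusion

For convex classes with Euclidean margin $\gamma$, the smallest polyhedral complex has worst-case size exponential in $1/\gamma$, up to powers of $\log k$ in the exponent. Overlapping pieces that cover only the ball reduce the exponent to $\gamma^{-2/3}$ and no further.

Our lower bounds concern the size of the complex. They apply to computing its boundary cell by cell, and to any search that sweeps the ball. An individual GeoCert query may stop earlier. We have not determined the exact power of $\log k$, the analogue of Theorem 3.2 for $p\ne2$, or the optimal size of a general complex that only has to cover the ball.

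## A Proof of the Lower Bound

We use Gaussian concentration [17, Theorem 5.6]: if $X\sim N(0,\sigma^2I)$ and $F$ is $L$-Lipschitz, then

$$
\Pr[F(X)\le\mathbb EF(X)-t]\le e^{-t^2/(2L^2\sigma^2)}.
$$

**Theorem 3.1 (restated).** *For $64\le k\le1/\gamma$ and $\sigma=40/\sqrt k$, every pure convex set $C$ has $\Pr[X\in C]\le e^{-k/12800}$. For large $k$, a pure convex cover of the cube has at least $\frac12e^{k/12800}$ members.*

*Proof.* If $C$ misses $\frac12B$, it lies in a halfspace $\{a\cdot x\ge\frac12\}$ with $|a|=1$. This halfspace has probability at most $e^{-1/(8\sigma^2)}=e^{-k/12800}$. So assume that $C$ contains a point $z$ with $|z|\le\frac12$.

Let $\Pi_i$ be the projection onto the coordinates involving player $i$. Then $\sum_i\Pi_i=2I$, so $\sum_i|\Pi_iz|^2\le\frac12$. At least $k/2$ indices therefore satisfy $|\Pi_iz|\le1/\sqrt k$. Let $J$ consist of those among them with $C\cap K_i=\emptyset$. By purity, $m:=|J|\ge k/2-1\ge0.4k$.

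Fix $i\in J$. Obtain $y_i$ from $z$ by setting every score $x_{ij}$, $j\ne i$, to $\gamma$. Then

$$
|y_i-z|\le \frac1{\sqrt k}+\gamma\sqrt k\le\frac2{\sqrt k}\le\frac14 .
$$

Hence $y_i+w\in K_i$ whenever $\Pi_iw=0$ and $|w|\le\frac14$.

Choose a unit vector $a_i$ with $a_i\cdot x\le a_i\cdot y$ for all $x\in C$ and $y\in K_i$, and put $e_i=a_i-\Pi_ia_i$. Taking $y=y_i+w$ and minimizing over $w$ gives

$$
a_i\cdot(x-z)\le \frac2{\sqrt k}-\frac{|e_i|}4\qquad(x\in C).
$$

At $x=z$ this yields $|e_i|\le8/\sqrt k$. Consequently $a_i\cdot z\le|\Pi_iz|+|e_i||z|\le5/\sqrt k$, and $a_i\cdot x\le7/\sqrt k$ throughout $C$.

Let $F(x)=\sum_{i\in J}\max(0,a_i\cdot x)$. On $C$ we have $F\le7m/\sqrt k$, whereas

$$
\mathbb EF(X)=\frac{m\sigma}{\sqrt{2\pi}}\ge\frac{15m}{\sqrt k}.
$$

For every vector $w$,

$$
\Big(\sum_{i\in J}(a_i\cdot w)^2\Big)^{1/2}\le\Big(\sum_{i}|\Pi_iw|^2\Big)^{1/2}+\Big(\sum_{i\in J}|e_i|^2\Big)^{1/2}|w|\le(\sqrt2+8)|w|.
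$$

So $F$ is $10\sqrt m$-Lipschitz. Concentration with $t=8m/\sqrt k$ gives $\Pr[X\in C]\le e^{-m/5000}\le e^{-k/12800}$.

Finally, $X$ leaves the cube with probability at most $2ne^{-k/3200}$, which is below $\frac12$ for large $k$. The bound on covers follows. ∎

## B Construction of the Complex

At a node of a max tree, let $D$ be the intersection of its cell with $B$. Class $j$ is *alive* at the node if $K_j\cap D\ne\emptyset$.

### B.1 Halving the number of classes

**Lemma B.1.** *Suppose that $m\ge2$ classes are alive at a node. One can attach to it a max tree with $(m/\gamma)^{O(1/\gamma)}$ leaves, at each of which at most $m/2$ classes are alive.*

*Proof.* The number $m$ stays fixed throughout. Let $S$ be the set of classes alive at the current node. We stop when $|S|\le m/2$, so at every other node $|S|\ge2$.

**The potential.** We maintain affine functions $u_j$, $j\in S$, with

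$$
u_j\ge1\quad\text{on }K_j\cap D. \tag{4}
$$

Initially $u_j\equiv1$. For vectors indexed by $S$, put $\langle a,b\rangle=\frac1m\sum_{j\in S}a_jb_j$ and $\|a\|^2=\langle a,a\rangle$. Let $Uw=(\nabla u_j\cdot w)_{j\in S}$, and define

$$
E=\frac1m\sum_{j\in S}|\nabla u_j|^2,\qquad G(x)=\|u(x)\|^2-2|x|^2,\qquad V=\max_{x\in D}G(x)+\gamma E.
$$

Initially $V\le1$, and $V\ge-2$ whenever $D$ is nonempty. Shrinking $D$ or deleting a dead class cannot increase $V$, and neither will any step below. Therefore

$$
\|u(x)\|^2\le3\quad(x\in D),\qquad E\le3/\gamma. \tag{5}
$$

Let $\delta=\sqrt\gamma/16$. At each node we use the first of the following three steps that applies. Children with empty $D$ are leaves and need no analysis.

**Step 1: some unit vector $e$ has $\sigma:=\|Ue\|>1$.** Let $\tau=\gamma/16$. Choose $\lceil1/\tau\rceil$ numbers $a$ such that every point of $[-1,1]$ is within $\tau$ of one of them. Branch on the functions $2a(e\cdot x)-a^2$. At the child indexed by $a$, we have $|e\cdot x-a|\le\tau$ on the new $D$. With $t_j=\nabla u_j\cdot e$, replace $u_j$ by

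$$
u_j'(x)=u_j(x)-t_j(e\cdot x-a)+\tau|t_j|.
$$

On the new $D$ we have $0\le u_j'-u_j\le2\tau|t_j|$, so (4) persists. By (5) and $\sigma>1$,

$$
\|u'(x)\|^2-\|u(x)\|^2\le4\sqrt3\,\tau\sigma+4\tau^2\sigma^2\le8\tau\sigma^2=\gamma\sigma^2/2.
$$

Meanwhile $E$ falls by exactly $\sigma^2$. So $V$ falls by at least $\gamma/2$.

If Step 1 does not apply, let $c$ maximize $G$ on $D$. The quadratic part of $G$ is $\|Uw\|^2-2|w|^2\le-|w|^2$. First-order optimality on the convex set $D$ then gives

$$
G(x)\le G(c)-|x-c|^2\qquad(x\in D). \tag{6}
$$

**Step 2: some $j\in S$ has $\operatorname{dist}(c,K_j\cap D)>\delta$.** Cut along the perpendicular bisector of $c$ and its nearest point in $K_j\cap D$. On the side containing $c$, class $j$ is dead. We call this edge *free*. On the other side $|x-c|\ge\delta/2$, so by (6) the potential falls by at least $\delta^2/4=\gamma/1024$.

**Step 3: every $K_j\cap D$, $j\in S$, has a point within $\delta$ of $c$.** All indices in this step range over $S$.

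By (2), $h_{ij}(c)\ge-\delta$ for all $i,j$, so $|h_{ij}(c)|\le\delta$ by skew-symmetry. By (4), $u_j(c)\ge1-\delta|\nabla u_j|$. By (5), $\frac\delta m\sum_j|\nabla u_j|\le\delta\sqrt E\le\frac18$. Since $|S|>m/2$ and $|S|-1>m/4$, we obtain

$$
W:=\frac1m\sum_ju_j(c)\ge\frac38,\qquad\frac1m\sum_{j\ne i}u_j(c)\ge\frac18\quad\text{for each }i. \tag{7}
$$

Put $\pi_j=u_j(c)/(mW)$. These weights may be negative. They sum to 1, and (5) gives $\sum_j|\pi_j|\le\sqrt3/W\le5$. Define

$$
\bar h_i=\sum_l\pi_lh_{il},\qquad r_{ij}=h_{ji}+\bar h_i-\bar h_j,\qquad b_i=-\frac{\gamma}{mW}\sum_j\nabla u_j\cdot\nabla r_{ij}.
$$

Skew-symmetry gives $\sum_i\pi_i\bar h_i\equiv0$. It follows that

$$
\sum_j\pi_jr_{ij}\equiv0,\qquad\sum_i\pi_ir_{ij}\equiv0,\qquad\sum_i\pi_ib_i=0. \tag{8}
$$

We also have

$$
|\nabla r_{ij}|\le11,\qquad|r_{ij}(c)|\le11\delta\le\sqrt\gamma,\qquad|b_i|\le\tfrac83\cdot11\gamma\sqrt E\le51\sqrt\gamma .
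$$

Branch on the functions $s_i=\bar h_i+b_i$. At the child where $s_i$ is largest, set

$$
\zeta_j=h_{ji}-\gamma\mathbf 1_{j\ne i}+s_i-s_j=r_{ij}+b_i-b_j-\gamma\mathbf 1_{j\ne i}.
$$

The first expression shows that $\zeta_j\ge0$ on the part of $K_j$ inside this child. So the update $u'=u+\eta\zeta$ preserves (4) for any $\eta>0$. The second expression shows that, with $\kappa=104$,

$$
|\nabla\zeta_j|\le\kappa,\qquad\|\zeta(x)\|^2\le2\kappa^2\big(\gamma+|x-c|^2\big). \tag{9}
$$

Take $\eta=1/(56\kappa^2)$. By (7) and (8), for every $x$,

$$
\langle u(c),\zeta(x)\rangle=Wb_i-\frac\gamma m\sum_{j\ne i}u_j(c)\le Wb_i-\frac\gamma8 .
$$

Write $w=x-c$, so that $u(x)=u(c)+Uw$. Since $\|Uw\|\le|w|$, we have $2\eta\langle Uw,\zeta(x)\rangle\le\frac12|w|^2+2\eta^2\|\zeta(x)\|^2$. Using (6), and then (9) with $6\eta^2\kappa^2\le\frac12$, we get for $x\in D$

$$
\begin{aligned}
G'(x)&=G(x)+2\eta\langle u(c)+Uw,\zeta(x)\rangle+\eta^2\|\zeta(x)\|^2\\
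&\le G(c)-\tfrac12|w|^2+2\eta Wb_i-\tfrac14\eta\gamma+3\eta^2\|\zeta(x)\|^2\\
&\le G(c)+2\eta Wb_i-\tfrac14\eta\gamma+6\eta^2\kappa^2\gamma .
\end{aligned}
$$

Since $\nabla\zeta_j=\nabla r_{ij}$, the definition of $b_i$ gives

$$
\gamma E'\le\gamma E-2\eta Wb_i+\eta^2\kappa^2\gamma .
$$

When we add these bounds, the terms containing $b_i$ cancel. Thus

$$
V'\le V-\tfrac14\eta\gamma+7\eta^2\kappa^2\gamma=V-\tfrac18\eta\gamma .
$$

**Counting leaves.** Every edge that is not free either lowers $V$ by $\Omega(\gamma)$ or leads to an empty $D$. So a path from the root has at most $T=O(1/\gamma)$ such edges, and it has at most $m$ free edges.

Each node has at most one free edge and at most $\Delta=\max(m,\lceil16/\gamma\rceil)$ children. A leaf is therefore determined by the list of non-free edges on its path, together with the number of free edges before each. There are at most $((m+1)\Delta)^{T+1}$ such lists. ∎

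### B.2 From a tree to a polyhedral complex

**Theorem 3.2 (restated).** *There is a maximum of at most $\min\{2^{k-1},\exp(O(\gamma^{-1}\log^2k))\}$ affine functions whose regions are pure and induce a polyhedral complex on the cube.*

*Proof.* Cutting along $h_{ij}=0$ for two alive classes kills one of them on each side. Repeating this gives a max tree with at most $2^{k-1}$ leaves, all with pure cells. This meets both bounds if $k\le1/\gamma$. If $k>1/\gamma$, we may instead apply Lemma B.1 in $\lceil\log_2k\rceil$ rounds, which gives $\exp(O(\gamma^{-1}\log^2k))$ leaves with pure cells. Take the smaller tree.

For a leaf $\ell$ whose path carries the functions $s_1,\dots,s_d$, define

$$
F_\ell=\sum_{t=1}^d\varepsilon^ts_t,\qquad P_\ell=\{x:F_\ell(x)\ge F_{\ell'}(x)\text{ for all leaves }\ell'\}.
$$

We claim that if the cell of $\ell$ misses $K_j$, then so does $P_\ell$ for all small $\varepsilon>0$. Otherwise, by compactness, there are points $x_\varepsilon\in P_\ell\cap K_j$ converging to some $x\in K_j$ along a sequence $\varepsilon\to0$.

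Let $s'$ be the function on a sibling of the $t$-th edge of the path. Comparing $\ell$ with any leaf below that sibling gives $s_t(x_\varepsilon)-s'(x_\varepsilon)\ge-O(\varepsilon)$. In the limit, $s_t(x)\ge s'(x)$. This holds for all $t$ and $s'$, so $x$ lies in the cell of $\ell$, a contradiction.

For small $\varepsilon$, then, every $P_\ell$ is pure. The intersection $P_\ell\cap P_{\ell'}$ is the face of either polyhedron on which $F_\ell=F_{\ell'}$. The distinct full-dimensional sets $P_\ell\cap[-1,1]^n$ form the required complex. ∎

## C Linear Regions Near the Data

**Theorem 4.1 (restated).** *For $64\le k\le1/\gamma$, every correct network for the tournament classes has at least $e^{k/12800}/k$ linear regions meeting the interior of $B$.*

*Proof.* Process the maxima of the network in topological order. Once the earlier choices are fixed, the inputs of the next maximum are affine on the current cell. This defines a max tree. Add a last level that branches on the $k$ logits. By correctness, a leaf cell on which $f_i$ is largest meets no class other than $K_i$.

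We prune this tree from the top. Consider a retained node, and suppose that the intersection $D$ of its cell with $B$ has nonempty interior. Keep only those children whose part of $D$ has nonempty interior, one for each distinct affine function.

The retained parts are closed and cover a dense subset of the convex body $D$, so they cover $D$. On $D$, the maximum of the retained functions therefore equals the maximum of all of them. By induction, pruning does not change the intersection of any retained cell with $B$.

The classes lie in $B$, so the leaf cells of the pruned tree are still pure. They cover $\mathbb R^n$, so by Theorem 3.1 there are at least $e^{k/12800}$ of them. These leaves have at least $e^{k/12800}/k$ parents. Retained siblings carry distinct functions, so the cells of these parents have disjoint interiors. Their intersections with $B$ are full-dimensional and unchanged, so they come from distinct linear regions meeting the interior of $B$. ∎

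## D Proofs about Overlapping Covers

### D.1 A covering lemma for skew-symmetric matrices

Let $\mathcal G=-\mathcal G$ be a nonempty finite set of skew-symmetric $k\times k$ matrices with entries in $[-1,1]$, and let $t\ge1$. Write $\|\cdot\|_{\max}$ for the largest absolute entry. Call a skew-symmetric matrix $A$ *admissible* if $\|A-Y\|_{\max}\le1/t$ for some $Y\in\operatorname{conv}\mathcal G$.

**Lemma D.1.** *The admissible matrices are covered by $(k|\mathcal G|)^{O(t\log k)}$ polyhedra of skew-symmetric matrices, each of which meets at most one of the sets*

$$
\mathcal T_i=\{Z:Z_{ij}\ge150\,t^{-3/2}\text{ for all }j\ne i\}.
$$

*Proof.* Put $\alpha=t^{-1/2}$, $L=\ln(4k^2)$ and $s=\lceil2tL\rceil$. By Hoeffding's inequality, an average of $s$ independent variables in $[-b,b]$ exceeds its mean by more than $\alpha b$ with probability at most $e^{-L}$. Fix an admissible $A$, a corresponding $Y$, and a distribution on $\mathcal G$ with mean $Y$.

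**Removing clear losers.** By a union bound, some average $Y'$ of $s$ members of $\mathcal G$ has $\|Y'-Y\|_{\max}\le\alpha$. Then $Z=A$ satisfies

$$
\|Z-Y'\|_{\max}\le2\alpha. \tag{10}
$$

Let $S=\{i:Y'_{ij}\ge-2\alpha\text{ for all }j\}$. Condition (10) excludes every $\mathcal T_i$ with $i\notin S$. If $S$ is empty, (10) defines our polyhedron. Otherwise, skew-symmetry gives $|Y'_{ij}|\le2\alpha$ for $i,j\in S$. Hence $|Y_{ij}|\le3\alpha$ and $|A_{ij}|\le4\alpha$ for such $i,j$.

**The enlarged game.** Consider the game with strategy set $S\times\mathcal G$ in which $(i,G)$, played against $(j,H)$, receives

$$
A_{ij}\big(1+\tfrac14G_{ij}-\tfrac14H_{ij}\big).
$$

Exchanging the two strategies negates the payoff. By the minimax theorem, there is a distribution $\mu$ of $(j,H)$ against which no strategy has positive expected payoff. Put $U_i=\max_{G\in\mathcal G}|\mathbb E_\mu A_{ij}G_{ij}|$. Since $\mathcal G=-\mathcal G$,

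$$
\mathbb E_\mu A_{ij}\big(1-\tfrac14H_{ij}\big)\le-U_i/4\qquad(i\in S). \tag{11}
$$

**Reweighting.** Apply Hoeffding's inequality to a fresh sample, with a union bound over $k^2$ events. We obtain an average $Y''$ of $s$ members of $\mathcal G$ with $\|Y''-Y\|_{\max}\le\alpha$ and

$$
\mathbb E_\mu A_{ij}Y''_{ij}\ge\mathbb E_\mu A_{ij}Y_{ij}-\alpha U_i\qquad(i\in S). \tag{12}
$$

For $i,j\in S$ we have $|Y''_{ij}|\le4\alpha$, so

$$
w_i(j,H):=1-\frac{H_{ij}}4-\frac{Y''_{ij}}{16\alpha}\in\Big[\frac12,\frac32\Big].
$$

Let $X_i=A_{ij}w_i(j,H)$, where $(j,H)\sim\mu$. By (11), (12) and the inequality $2ay\ge a^2-(a-y)^2$,

$$
\mathbb EX_i\le-\frac{\mathbb E_\mu A_{ij}Y_{ij}}{16\alpha}\le-\frac{\mathbb E_\mu A_{ij}^2}{32\alpha}+\frac{\alpha^3}{32}.
$$

**Sampling the strategy.** Take $\lambda=1/(72\alpha)$. Then $|\lambda X_i|\le1$ and $\lambda\,\mathbb EX_i^2\le\mathbb E_\mu A_{ij}^2/(32\alpha)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\lambda X_i}\le e^{\lambda\alpha^3/32}$.

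By Markov's inequality, an average of $s$ independent copies of $X_i$ exceeds $\alpha^3/32+L/(\lambda s)$ with probability at most $e^{-L}$. This threshold is at most $37\alpha^3$. So there are pairs $(j_1,H_1),\dots,(j_s,H_s)$ for which $Z=A$ satisfies

$$
\frac1s\sum_{r=1}^sw_i(j_r,H_r)\,Z_{ij_r}\le37\alpha^3\qquad\text{for all }i\in S. \tag{13}
$$

Our polyhedron is defined by (10) and (13). Suppose that $i\in S$ and that at most half of the $j_r$ equal $i$. On $\mathcal T_i$, the left side of (13) is then at least $150\alpha^3/4>37\alpha^3$. At most one index can fill more than half of the sample, so the polyhedron meets at most one $\mathcal T_i$.

The polyhedron is determined by $3s$ members of $\mathcal G$ and $s$ indices, which gives the stated count. ∎

### D.2 The upper bound

**Theorem 5.1(i) (restated).** *The ball $B$ is covered by $\exp(O_p(\gamma^{-\theta(p)}\log^3k))$ pure polyhedra.*

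*Proof.* Each $h_{ij}$ vanishes somewhere in $B$. Hence $|h_{ij}(0)|\le1$, and $|h_{ij}|\le2$ on $B$. Let $h(x)$ be the matrix $(h_{ij}(x))$.

For $t\ge1$ put $\varepsilon=t^{-2/p}$. We will find a set $\mathcal G$ with $|\mathcal G|\le2k^2$, and a number $R=O_p(\varepsilon t\sqrt{\log k})$, such that $h(x)/R$ is admissible for all $x\in B$. For $p=\infty$ we can take $\mathcal G=\{0\}$ and $R=2t$.

For finite $p$, we first find vectors $\phi_{ij}=-\phi_{ji}$ and $\psi(x)$ in a Hilbert space with

$$
|\phi_{ij}|\le\sqrt2,\qquad|\psi(x)|=O_p(\varepsilon t),\qquad|h_{ij}(x)-\phi_{ij}\cdot\psi(x)|\le2\varepsilon. \tag{14}
$$

For $p=2$, take $\phi_{ij}=(\nabla h_{ij},h_{ij}(0))$ and $\psi(x)=(x,1)$.

For $2<p<\infty$, let $q$ be the dual exponent and let $a=\nabla h_{ij}$. When $a_l\ne0$, let $d_l$ be the integer power of two in $[\,|a_l|^{q-1},2|a_l|^{q-1})$. Use coordinates $(l,d)$, where $d$ ranges over all integer powers of two, and set

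$$
(\phi_{ij})_{l,d}=a_l\,d^{1-p/2}\,\mathbf 1_{d=d_l},\qquad\psi(x)_{l,d}=x_l\,d^{p/2-1}\,\mathbf 1_{\varepsilon d<|x_l|}.
$$

The first expression is zero when $a_l=0$. We check the three bounds in turn.

- Since $2+(q-1)(2-p)=q$, we have $|\phi_{ij}|^2\le\sum_l|a_l|^q\le1$.
- Summing a geometric series gives $|\psi(x)|^2=O_p(\varepsilon^{2-p})\sum_l|x_l|^p$, and $\varepsilon^{1-p/2}=\varepsilon t\ge1$.
- The inner product is $a\cdot x$ without the terms having $|x_l|\le\varepsilon d_l$. Those terms total at most $2\varepsilon\sum_l|a_l|^q\le2\varepsilon$ in absolute value.

Appending the coordinate $h_{ij}(0)$ to $\phi_{ij}$, and $1$ to $\psi(x)$, proves (14).

The $\phi_{ij}$ span a space of dimension $N\le k^2$, and we project $\psi(x)$ onto it. In a uniformly random orthonormal basis, a given coordinate of a fixed unit vector exceeds $r$ in absolute value with probability at most $2e^{-Nr^2/2}$. By a union bound, there is a basis in which all coordinates of all $\phi_{ij}$ are at most $\beta=O(\sqrt{(\log k)/N})$ in absolute value.

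Let $\mathcal G$ consist of the $2N$ matrices $\pm((\phi_{ij})_l/\beta)_{ij}$, for $1\le l\le N$. The coordinates of $\psi(x)$ have $\ell_1$ norm at most $\sqrt N|\psi(x)|$. So the matrix $(\phi_{ij}\cdot\psi(x))$ lies in $R\operatorname{conv}\mathcal G$ for some $R=O_p(\varepsilon t\sqrt{\log k})$ independent of $x$. Taking also $R\ge2\varepsilon t$ makes $h(x)/R$ admissible.

The affine map $x\mapsto h(x)/R$ sends $K_i$ into $\mathcal T_i$ once $\gamma\ge150Rt^{-3/2}$. The right side is $O_p(t^{-1/\theta(p)}\sqrt{\log k})$, so we may take

$$
t=O_p\big((\sqrt{\log k}/\gamma)^{\theta(p)}\big).
$$

The preimages of the polyhedra from Lemma D.1 are then pure and cover $B$. Their number is $\exp(O(t\log^2k))$, and $\theta(p)\le2$ gives the stated bound. ∎

### D.3 The lower bound

We use the following case of Finner's inequality [18]. Suppose that events $E_i$ are determined by subsets of a family of independent variables, and that each variable belongs to at most two of the subsets. Then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/2}$.

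**Theorem 5.1(ii) (restated).** *For the tournament classes with $k=\lfloor(2\gamma)^{-\theta(p)}\rfloor\ge2$, every pure convex cover of $B$ has at least $(32/29)^{(k-1)/2}$ members.*

*Proof.* The choice of $k$ gives $\gamma\sqrt k\le\frac12k^{-2/p}$. In particular, the classes are nonempty. Let $X$ have independent uniform coordinates in $\{\pm k^{-2/p}\}$. Since $n\le k^2$, we have $X\in B$.

Let $C$ be a member of the cover. We may assume that $\emptyset\ne C\subseteq B$. Then $C$ misses $T_i$ for at least $k-1$ indices $i$. For each of them, separate $C$ from $T_i$ by a nonzero linear functional. This functional is bounded below on $T_i$, so it has the form $\sum_{j\ne i}w_jx_{ij}$ with $w\ge0$. Normalize it so that $|w|=1$. On $C$ we then have

$$
\sum_{j\ne i}w_jx_{ij}\le\gamma\sum_jw_j\le\gamma\sqrt k\le\tfrac12k^{-2/p}.
$$

The variable $Z_i=k^{2/p}\sum_{j\ne i}w_jX_{ij}$ is symmetric, with $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4\le3$. The Paley–Zygmund inequality gives $\Pr[Z_i^2>\frac14]\ge\frac3{16}$, and so $\Pr[Z_i\le\frac12]\le\frac{29}{32}$.

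Each coordinate of $X$ occurs in at most two of the $Z_i$. Finner's inequality now gives $\Pr[X\in C]\le(29/32)^{(k-1)/2}$, and the claim follows. ∎
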